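# Which Hybrid Conjugate Gradient Methods Keep Pace with Their Parents? Comparison Theorems under Exact Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background and Objective:** Hybrid conjugate gradient methods are built in the hope that they will be as fast as the better of their parent methods. This study tests that hope problem by problem, for exact line search and strongly convex functions with a bounded Lipschitz Hessian. **Methodology:** An interval containing the Hessian spectrum is attached to each gradient and search direction. It controls the convergence factor and depends monotonically on a nonnegative conjugate gradient parameter. **Results:** Let the methods start near the minimizer from the same point and direction, with regular spectral data. This condition models the limit of large problems whose eigenvalues fill an interval. Up to an error that vanishes with the distance to the minimizer, the five-term hybrid of Adeleke and Osinuga is then asymptotically no slower than the Fletcher-Reeves (FR) and Dai-Yuan methods. The Hu-Storey hybrid is no slower than either FR or Polak-Ribière-Polyak (PRP), provided that the first PRP parameter has a nonzero limit. Every fixed proper convex combination of FR and PRP lacks this property. From any starting point, in any dimension and without regularity, the five-term hybrid has convergence factor at most $1-c/\sqrt{T\kappa_*}$. Here $c>0$ is an absolute constant, $\kappa_*$ is the condition number at the minimizer and $T\ge1$ counts the steps needed to enter a level set determined by the function. **Conclusion:** In this setting, choosing the smaller parameter, truncated at zero, provably retains the speed of the better of FR and PRP.

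**Key words:** Unconstrained optimization, hybrid conjugate gradient method, convergence rate, comparison theorem, performance ratio

## INTRODUCTION

Nonlinear conjugate gradient (CG) methods minimize a smooth function $f$ by the recurrence

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad g_k=\nabla f(x_k).\tag{1}$$

Throughout this study, $\alpha_k$ minimizes $f$ exactly along $d_k$. With $r_k=\|g_k\|$, the usual parameters then fall into three groups:

$$\beta_k^{FR}=\frac{r_k^2}{r_{k-1}^2},\qquad \beta_k^{PRP}=\beta_k^{FR}-\frac{g_k^Tg_{k-1}}{r_{k-1}^2},\qquad \beta_k^{WYL}=\beta_k^{FR}-\frac{r_k}{r_{k-1}}\,\frac{g_k^Tg_{k-1}}{r_{k-1}^2}.$$

These are due to Fletcher and Reeves [1], to Polak and Ribière [2] and Polyak [3], and to Wei *et al.* [4]. The Dai-Yuan (DY) parameter equals the first, the Hestenes-Stiefel and Liu-Storey parameters equal the second, and the MHS and MLS parameters [5] equal the third.

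Adeleke and Osinuga [6] combined FR, DY, WYL, MHS and MLS in one formula, expecting it to inherit their strengths. Their theorems concern descent and $\liminf r_k=0$. Their evidence on speed consists of performance profiles [7] against FR and DY, which compare iteration counts on the same problem. Neither a global convergence theorem nor a worst-case bound gives such a comparison. To our knowledge, no published theorem shows, on a class of problems where the methods differ, that a hybrid formula is as fast as its parents on each problem.

This study proves three results of that kind, for strongly convex functions with a bounded Lipschitz Hessian.

- Theorem 1 compares methods that share a point near the minimizer and a search direction, under a spectral regularity condition. Up to a vanishing error, the five-term hybrid is no slower than FR and DY. Apart from one degenerate case, the Hu-Storey hybrid is no slower than FR and PRP.
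- Theorem 2 shows, on quadratics with regular data, that exceeding the FR parameter in the direction of PRP never helps and can hurt. It also gives a conditional comparison with WYL, MHS and MLS.
- Theorem 3 treats the five-term hybrid from arbitrary starting points. If $f$ is quadratic on a level set, it bounds the asymptotic performance ratio against every CG run that is regular there.

Section 2 reviews earlier work and fixes the setting. Section 3 introduces the main tool and section 4 relates it to convergence rates. Sections 5 and 6 contain the theorems, section 7 gives examples and section 8 concludes.

## OVERVIEW OF RELATED METHODS AND ONE-SIDED HYBRIDS

Touati-Ahmed and Storey [8] used PRP when $0\le\beta_k^{PRP}\le\beta_k^{FR}$ and FR otherwise. Hu and Storey [9] proposed

$$\beta_k^{HuS}=\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\}.$$

Under exact line search this is also the nonnegative hybrid of Dai and Yuan [10]. Other hybrids, such as that of Andrei [11], use convex combinations. Extending a formula of Jian *et al.* [12], Adeleke and Osinuga [6] proposed

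$$\beta_k^{hAO}=\frac{r_k^2-\max\{0,\frac{r_k}{r_{k-1}}g_k^Tg_{k-1}\}}{\max\{r_{k-1}^2,\ d_{k-1}^T(g_k-g_{k-1}),\ -d_{k-1}^Tg_{k-1}\}}.$$

We call a method a **one-sided hybrid** if

$$\beta_k=\beta_k^{FR}-\tau_k\frac{\max\{0,g_k^Tg_{k-1}\}}{r_{k-1}^2}\ge0,\tag{2}$$

where the numbers $\tau_k\ge0$ are bounded along each run. This class contains FR and the formulas just quoted from [8-10]. It contains hAO with $\tau_k=r_k/r_{k-1}$, because the three denominators coincide.

The closest work on local speed is that of Crowder and Wolfe [13] and Powell [14,15]. An unrestarted method arrives near the minimizer with an essentially arbitrary direction, so they studied quadratics with $d_0\ne-g_0$. They showed that convergence is then usually only linear and that FR can be arbitrarily slow. We adopt their setting, but allow nonquadratic functions. More recently, Das Gupta *et al.* [16] obtained worst-case bounds for FR and PRP, and Karimi and Vavasis [17] obtained optimal worst-case rates by inserting accelerated gradient steps. These results do not order the formulas on individual problems.

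We work in a real Hilbert space, possibly $\mathbb R^n$, and write $u^Tv$ for the inner product.

**Assumption:** The Hessian of $f$ exists, is Lipschitz continuous and satisfies $\mu\preceq\nabla^2f\preceq L$, where $\mu>0$.

This assumption is in force throughout. Let $x^*$ be the minimizer, $f^*=f(x^*)$ and $A_*=\nabla^2f(x^*)$. Let $\mu_*$ and $L_*$ be the ends of the spectrum of $A_*$, and put $\kappa_*=L_*/\mu_*$.

A **state** is a pair $(g,v)$ with $g\ne0$ and $g^Tv=0$. Exact line search allows us to write $d_k=-g_k-r_k^2v_k$, where $(g_k,v_k)$ is a state. The state determines $x_k$ and $d_k$. The customary start is $v_0=0$, and we allow any initial state.

The **convergence factors** of a run are $\overline\rho=\limsup r_k^{1/k}$ and $\underline\rho=\liminf r_k^{1/k}$. Both are zero if the run terminates. We also put

$$\phi(K)=\frac{\sqrt K-1}{\sqrt K+1}.$$

Let $E$ be the spectral measure of $A_*$. Consider the symmetric $2\times2$ matrix measure with entries $g^TEg$, $g^TEv$ and $v^TEv$, and let $\Sigma(z;g,v)$ be the density of its absolutely continuous part. The state is **regular** if $\mu_*<L_*$ and $\Sigma(z;g,v)$ is positive definite for almost every $z\in[\mu_*,L_*]$.

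Thus $g$ and $v$ have independent components throughout the spectrum. Regular states live in infinite dimension. Corollary 1 transfers the comparison to large finite problems, and Example 4 shows that regularity cannot simply be omitted.

Three ideas below have earlier relatives. Describing a perturbed CG run through an enlarged spectrum goes back to Greenbaum [18]. Matrices of resolvent forms like Eq. 4 occur in Moser's study of quadrics [19]. Lower bounds from regular measures are standard in the theory of orthogonal polynomials [20].

## EFFECTIVE INTERVAL AND ITS PROPERTIES

Let $A$ be a bounded symmetric operator whose spectrum has ends $0<\mu_A\le L_A$. On the quadratic with Hessian $A$, one FR step maps $(g,v)$ to $(g^+,w)$, where

$$w=v+\frac g{\|g\|^2},\qquad t=\frac1{w^TAw},\qquad g^+=g-tAw.\tag{3}$$

The image is a state unless $g^+=0$, a case that we exclude in this section. For positive $z\notin[\mu_A,L_A]$, put $R=(A-z)^{-1}$ and

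$$F(z;g,v)=\begin{pmatrix}a&b\\b&c\end{pmatrix}=\begin{pmatrix}z\,g^TRg&\frac12+z\,g^TRv\\ \frac12+z\,g^TRv&v^TARv\end{pmatrix}.\tag{4}$$

Let $Q(\gamma,\omega)=a\omega^2-2b\gamma\omega+c\gamma^2$ and $y=\gamma v-\omega g$. Since $AR=1+zR$ and $g^Tv=0$,

$$\begin{aligned}Q(\gamma,\omega)&=y^Tz(A-z)^{-1}y+\gamma^2\|v\|^2-\gamma\omega\\&=-y^TA(z-A)^{-1}y-\omega^2\|g\|^2-\gamma\omega.\end{aligned}\tag{5}$$

Define

$$h(z)=1-2b+2\sqrt{ac}=\begin{cases}1+\inf_{\xi>0}Q(1,\xi)/\xi,&z<\mu_A,\\ 1-\sup_{\xi>0}Q(1,-\xi)/\xi,&z>L_A.\end{cases}\tag{6}$$

Equation 5 shows that $h\ge0$. Applied to $\pm v$, this gives $|b-\frac12|\le\sqrt{ac}$. Hence $\det F=\frac12(h-1)(\sqrt{ac}+b)$ has the sign of $h-1$.

If $v\ne0$, the extrema in Eq. 6 are attained. Equation 5 then shows that $h$ increases strictly on $(0,\mu_A)$ and decreases strictly on $(L_A,\infty)$. It tends to zero at $0$ and at $\infty$, and it vanishes identically if $v=0$. Therefore

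$$\mathcal I_A(g,v)=[\mu_A,L_A]\cup\{z:h(z)\ge1\}=[\lambda_-,\lambda_+]$$

is a compact interval in $(0,\infty)$ whose ends depend continuously on the state. We call it the **effective interval** and put $K_A(g,v)=\lambda_+/\lambda_-$.

**Lemma 1:**

(i) $\mathcal I_A(g^+,w)=\mathcal I_A(g,v)$. In fact, $F(z;g^+,w)=SF(z;g,v)S^T$, where

$$S=S(z)=\begin{pmatrix}1&-zt\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \|g\|^{-2}&1\end{pmatrix}.$$

(ii) If $0\le\theta<1$, then $\mathcal I_A(g,\theta v)\subseteq\mathcal I_A(g,v)$. The inclusion is strict unless $\mathcal I_A(g,v)=[\mu_A,L_A]$.

(iii) If $\chi^{-1}A\preceq A'\preceq\chi A$, then $\mathcal I_{A'}(g,v)\subseteq[\lambda_-/\chi,\chi\lambda_+]$.

**Proof:** (i) Put $s=\|g\|^{-2}$. Since $g^TARv=b-\frac12$ and $g^TARg=1/s+a$, replacing $v$ by $w$ in Eq. 4 changes the entries to

$$(a,\ b',\ c')=(a,\ b+sa,\ c+2sb+s^2a).$$

Next, $g^TARw=b'+\frac12$ and $w^TA^2Rw=1/t+zc'$. Replacing $g$ by $g^+$ therefore gives

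$$(a-2ztb'+z^2t^2c',\ b'-ztc',\ c').$$

These are the two congruences stated. As $\det S=1$, the sign of $h-1$ is unchanged.

(ii) Replacing $v$ by $\theta v$ multiplies $h$ by $\theta$, and $h=1$ at any end of the interval that lies outside $[\mu_A,L_A]$.

(iii) Inversion reverses the order of positive operators. Hence

$$(z/\chi)(A'-z/\chi)^{-1}\preceq z(A-z)^{-1}\quad(z<\mu_A),\qquad A'(\chi z-A')^{-1}\preceq A(z-A)^{-1}\quad(z>L_A).\tag{7}$$

Now use Eq. 5 and 6. ∎

The second quantity that we need is $Z_A(g,v)=\|g\|^2v^TAv+g^TAv$.

**Lemma 2:** Write $Z=Z_A(g,v)$.

(i) $Z=g^Tg^+/t$. If $\theta=1-\tau g^Tg^+/\|g^+\|^2$, then $Z_A(g^+,\theta w)=\theta(1-\tau)Z$.

(ii) $4\mu_A\|g\|^2\|v\|^2\le\lambda_+\le2L_A+4Z$.

(iii) If $\Lambda\ge1$ and $\mu_A\|v\|^2g^TA^{-1}g\le\Lambda$, then $\lambda_-\ge\mu_A/(18\Lambda)$.

**Proof:** (i) We have $g^Tg^+/t=\|g\|^2w^TAw-g^TAw=\|g\|^2v^TAw=Z$. Since $tAw=g-g^+$, we also have

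$$tZ_A(g^+,\theta w)=\theta\,[g^Tg^+-(1-\theta)\|g^+\|^2].$$

(ii) For $z>\lambda_+$, there is $\xi>0$ with $Q(1,-\xi)>0$. By Eq. 5,

$$\mu_A\|v\|^2/z\le\xi-\xi^2\|g\|^2\le1/(4\|g\|^2).$$

This gives the first inequality. For the second, take $\xi=1/(2\|g\|^2)$ and $y=v+\xi g$. Then $0\le\|g\|^2y^TAy\le Z+L_A/4$. For $z>2L_A+4Z\ge L_A$, it follows that

$$h(z)\le\frac{2Z+L_A/2}{z-L_A}+\frac12<1.$$

(iii) For $z<\mu_A$, we have $R\preceq\mu_A(\mu_A-z)^{-1}A^{-1}$. Thus $h\le4\sqrt{ac}\le4\sqrt{\mu_Az\Lambda}/(\mu_A-z)$. At $z=\mu_A/(18\Lambda)$, this is at most $4\sqrt{18}/17<1$. ∎

## CONVERGENCE RATES

Put $A_k=\int_0^1\nabla^2f(x_k+s\alpha_kd_k)\,ds$. Step $k$ of Eq. 1 is exactly Eq. 3 with $A=A_k$ and $t_k=\alpha_kr_k^2$, followed by

$$v_{k+1}=\theta_{k+1}w_k,\qquad\theta_{k+1}=\beta_{k+1}/\beta^{FR}_{k+1}.$$

Write $K_k=K_{A_k}(g_k,v_k)$, $Z_k=Z_{A_k}(g_k,v_k)$ and $Z_k^+=\max\{0,Z_k\}$. Let $\chi_k\ge1$ be the least number with $\chi_k^{-1}A_k\preceq A_{k+1}\preceq\chi_kA_k$. Then $\chi_k-1$ is comparable to $\|A_{k+1}-A_k\|$.

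Strong convexity and exact line search give $\alpha_k\le1/\mu$, $\beta_k^{FR}\le L/\mu$ and

$$f(x_{k+1})-f^*\le\Big(1-\frac{\mu}{L(1+r_k^2\|v_k\|^2)}\Big)(f(x_k)-f^*).\tag{8}$$

Consequently, as long as $r_j\|v_j\|\le C_0$ for $j<k$,

$$\|A_k-A_*\|\le Cr_0\zeta^k,\tag{9}$$

where $C$ and $\zeta<1$ depend only on $f$ and $C_0$.

**Lemma 3:** Consider an infinite run of a one-sided hybrid with $\prod\chi_k<\infty$. Then $K_\infty=\lim K_k$ exists, $K_\infty\le K_k\prod_{j\ge k}\chi_j^2$ for every $k$, and

$$\tau_{k+1}Z_k^+\to0,\qquad\overline\rho\le\phi(K_\infty).$$

**Proof:** Since $0\le\theta_k\le1$, Lemma 1 shows that $K_k\prod_{j\ge k}\chi_j^2$ is nonincreasing. This proves the claims about $K_\infty$. By Lemma 2(ii), $r_k\|v_k\|$ is bounded.

*Step 1: The hybrid approaches FR.* Lemma 2(i) gives

$$Z_{k+1}^+\le Z_k^+-\min\{\tau_{k+1},1\}Z_k^++O(\chi_k-1).$$

The errors are summable and $\tau_k$ is bounded, so $\tau_{k+1}Z_k^+\to0$. Hence

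$$\beta_{k+1}^{FR}-\beta_{k+1}=\alpha_k\tau_{k+1}Z_k^+\to0.\tag{10}$$

*Step 2: Two scalar sequences.* Fix $K>K_\infty$ and $m\ge1$, and write $\phi=\phi(K)$. We claim that, for all large $k$,

$$\beta_{k+1}\cdots\beta_{k+m}\le K\phi^{2m-2}.\tag{11}$$

We may suppose that all the factors are positive. Choose $z_k>0$ below and $z_k'$ above $\mathcal I_{A_k}(g_k,v_k)$, and put $z_{j+1}=z_j/\chi_j$ and $z'_{j+1}=\chi_jz'_j$. For large $k$, this can be done with $z'_j\le Kz_j$ for all $j\ge k$.

Let $Q_j$ be the form $Q$ for $A_j$, $z_j$ and $(g_j,v_j)$. By Eq. 6, there is $(\gamma_k,\omega_k)$ with $Q_k(\gamma_k,\omega_k)<0$. Define

$$\binom{\gamma_{j+1}}{\omega_{j+1}}=\operatorname{diag}(1,\theta_{j+1})\,S_j(z_j)\binom{\gamma_j}{\omega_j},$$

where $S_j$ is the matrix of Lemma 1(i) at step $j$. By Eq. 5, $Q<0$ implies $\gamma\omega>0$. The inequality $Q<0$ persists for three reasons:

- The FR step preserves the value of $Q$, because $Q$ is the form of the adjugate of $F$ and $\det S_j=1$.
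- Multiplying $v$ and $\omega$ by $\theta\in(0,1]$ changes this value to $\theta^2Q-\theta(1-\theta)\gamma\omega$.
- Passing to $A_{j+1}$ and $z_{j+1}$ cannot increase it, by Eq. 7.

Thus $e_j=1+r_j^2\omega_j/\gamma_j>1$.

Repeat the construction with $z'_j$, starting from $Q>0$. The second line of Eq. 5 now gives $\omega(\gamma+\omega\|g\|^2)<0$, so $\gamma\omega<0$. The same three operations preserve $Q>0$, and the corresponding numbers satisfy $0<e_j'<1$.

*Step 3: A product estimate.* The two recurrences read

$$z_j\alpha_j=\frac1{e_j}-\frac{\beta_{j+1}}{e_{j+1}-1},\qquad z'_j\alpha_j=\frac1{e'_j}+\frac{\beta_{j+1}}{1-e'_{j+1}}.$$

Since $z'_j\le Kz_j$, they imply $\beta_{j+1}V_{j+1}\le U_j$, where

$$U_j=\frac K{e_j}-\frac1{e'_j}\le K,\qquad V_j=\frac K{e_j-1}+\frac1{1-e'_j}\ge1.$$

Two applications of the Cauchy-Schwarz inequality give

$$K\Big(\frac1{e_j}-\frac{\phi^2}{e_j-1}\Big)\le K(1-\phi)^2=(1+\phi)^2\le\frac1{e'_j}+\frac{\phi^2}{1-e'_j}.$$

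Hence $U_j\le\phi^2V_j$, and Eq. 11 follows by chaining these inequalities.

Finally, Eq. 10 and 11 give

$$r_{k+m}^2/r_k^2=\beta^{FR}_{k+1}\cdots\beta^{FR}_{k+m}\le K\phi^{2m-2}+o(1).$$

So $\overline\rho^{\,2m}\le K\phi^{2m-2}$. Let $m\to\infty$ and then $K\downarrow K_\infty$. ∎

The lower bounds use the inequalities of Remez and Chebyshev [21] in the following combined form. Let $\mathcal I\subset(0,\infty)$ be a compact interval whose ends have ratio $K>1$. Let $\mathcal E\subseteq\mathcal I$ have measure at least $(1-\delta)|\mathcal I|$, where $0<\delta<1$. Then every polynomial $P$ of degree at most $k$ satisfies

$$|P(0)|\le\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^k\phi(K)^{-k}\sup_{\mathcal E}|P|.\tag{12}$$

**Lemma 4:** Let $B_k(z)$, $k\ge1$, be $2\times2$ matrices, affine in $z$. Suppose that $B_k(0)$ is lower triangular with first entry $1/p_k>0$. Suppose also that for $z\in\mathcal E$ there are positive definite matrices $N_k(z)$ with

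$$N_{k+1}=B_kN_kB_k^T+E_k,\quad N_1\succeq M^{-1},\quad\|N_k\|\le Mk^2,\quad\sum_k\|E_k\|\,\|N_{k+1}^{-1}\|\le M,$$

where $M$ is independent of $z$. Then

$$\liminf(p_1\cdots p_k)^{1/k}\ge\phi(K)\frac{1-\sqrt\delta}{1+\sqrt\delta}.$$

**Proof:** We have $B_kN_kB_k^T\preceq(1+\|E_k\|\|N_{k+1}^{-1}\|)N_{k+1}$. Hence $\Pi=B_k\cdots B_1$ satisfies $\Pi N_1\Pi^T\preceq e^MN_{k+1}$, and $\|\Pi\|=O(k)$ uniformly on $\mathcal E$. The first entry of $\Pi$ is a polynomial of degree at most $k$, with value $1/(p_1\cdots p_k)$ at zero. Apply Eq. 12. ∎

## COMPARISON WITH THE PARENT METHODS

From now on, $F$, $\mathcal I$, $K$ and $Z$ without subscripts refer to $A_*$. Replacing a state $(g,v)$ by $(\varepsilon g,v/\varepsilon)$ multiplies both the gradient and the search direction by $\varepsilon$. As $\varepsilon\to0$, the point approaches $x^*$.

**Theorem 1:** Let $(g,v)$ be regular, and let $(g^+,w)$ be given by Eq. 3 with $A=A_*$. Put $\theta_P=1-g^Tg^+/\|g^+\|^2$. Start FR, PRP and a one-sided hybrid H from $(\varepsilon g,v/\varepsilon)$, with exact line search.

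(a) As $\varepsilon\to0$,

$$\limsup\overline\rho_H\le\phi(K(g,v))=\lim\underline\rho_{FR}.$$

For H = hAO, the inequality is strict if $g^Tg^+>0$ and $K(g,v)>\kappa_*$.

(b) Suppose also that $\theta_P\ne0$ and that H satisfies $\beta_k\le\max\{0,\beta_k^{PRP}\}$, as HuS does. Then

$$\limsup\overline\rho_H\le\phi(K(g^+,\theta_Pw))\le\liminf\underline\rho_{PRP}.$$

If $f$ is quadratic, these relations hold for every $\varepsilon>0$, without limits.

**Proof:** Regularity implies $g^+\ne0$.

*Step 1: Upper bounds.* Let $\lambda_+$ be the upper end of $\mathcal I(g,v)$, and take $C_0^2=\lambda_+/\mu$. Suppose that $r_j\|v_j\|\le C_0$ for $j<k$. Then Eq. 9 and Lemma 1 bound the upper end of the $k$th interval by $\lambda_+(1+O(\varepsilon))$, uniformly in $k$. For small $\varepsilon$, Lemma 2(ii) gives $r_k\|v_k\|\le C_0$.

By induction, Eq. 9 holds throughout and $\prod\chi_k=1+O(\varepsilon)$. Lemma 3, Lemma 1(iii) and the continuity of $K$ give

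$$\overline\rho_H\le\phi(K(g^+,\theta_1w))+o(1).$$

This also holds if the run terminates. Since $0\le\theta_1\le1$, Lemma 1 gives the upper bound in (a). For hAO with $g^Tg^+>0$, the limit of $\theta_1$ is less than one, which gives strictness.

In (b), $\theta_1\le\max\{0,\theta_P\}+o(1)$. Use Lemma 1(ii) if $\theta_P>0$, and use $K(g^+,0)=\kappa_*$ if $\theta_P<0$.

*Step 2: Quantities transported by FR.* Define

$$N(z;g,v)=\begin{cases}F(z;g,v),&z<\mu_*,\\ \Sigma(z;g,v),&\mu_*\le z\le L_*,\\ -F(z;g,v),&z>L_*.\end{cases}$$

The diagonal of $N$ is nonnegative. For a regular state, $N$ is positive definite almost everywhere on the effective interval, because $\det F$ has the sign of $h-1$.

For a state $s=(g,v)$ with $\|g\|=1$, put $p=\|g^+\|$ and $\Psi(s)=(g^+/p,pw)$. Lemma 1(i) and the spectral theorem give

$$N(z;\Psi(s))=BN(z;s)B^T,\qquad B=\operatorname{diag}(1/p,p)S(z),\qquad\det B=1.\tag{13}$$

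Thus $\Psi$ preserves

$$D(g,v)=\int\sqrt{\det\Sigma(z;g,v)}\,dz\le\|g\|\|v\|.$$

It also preserves $Z$, by Lemma 2(i).

The measure $u^TEu'$ has total variation at most $\|u\|\|u'\|$. Hence, on bounded sets of states, $s\mapsto\Sigma(\cdot;s)$ is bounded and Lipschitz into $L^1$. The same holds for $N$ on the union of $[\mu_*,L_*]$ and any compact subset of $(0,\infty)$ disjoint from it. By the Cauchy-Schwarz inequality, $D$ is Hölder continuous with exponent $1/2$ on bounded sets.

*Step 3: Both parents follow $\Psi$ with summable errors.* Consider FR or PRP, and put $s_k=(g_k/r_k,r_kv_k)$. As $\varepsilon\to0$, the state $s_1$ tends to the normalization $s$ of $(g^+,w)$ or of $(g^+,\theta_Pw)$, respectively. In both cases $s$ is regular. Let $p_k$ and $B_k$ be the quantities in Eq. 13 for $s_k$.

Suppose that

$$D(s_j)\ge D(s)/2,\qquad Z(s_j)\le Z(s)+1\qquad(1\le j\le k).\tag{14}$$

Lemma 2(ii) bounds $r_j\|v_j\|$, so Eq. 9 applies. Also, $p_j\ge D(s_j)/\|r_jw_j\|$ is bounded away from zero. Therefore

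$$r_{j+1}/r_j=p_j(1+O(\varepsilon\zeta^j)).\tag{15}$$

For FR, $\theta_{j+1}=1$. For PRP, Lemma 2(i) with $\tau=1$ gives $Z_{A_{j-1}}(g_j,v_j)=0$. Hence $Z_j=O(\varepsilon\zeta^j)$ and

$$\theta_{j+1}=1-t_jZ_j/r_{j+1}^2=1+O(\varepsilon\zeta^j).$$

In both cases,

$$\|s_{j+1}-\Psi(s_j)\|=O(\varepsilon\zeta^j),\tag{16}$$

with constants independent of $k$ and $\varepsilon$. The accumulated changes of $D$ and $Z$ are therefore $O(\sqrt\varepsilon)$. For small $\varepsilon$, induction gives Eq. 14-16 for all indices.

*Step 4: Lower bounds.* Put $N_k=N(\cdot;s_k)$ and $E_k=N_{k+1}-B_kN_kB_k^T$, and fix $\delta\in(0,1)$. Remove from $\mathcal I(s)$ short intervals adjoining $[\mu_*,L_*]$ from outside. On the remainder,

$$\int\|N_k\|=O(1),\qquad\int\|E_k\|=O(\varepsilon\zeta^k),$$

and $N_1\to N(\cdot;s)$ in $L^1$. By Markov's inequality, there is $M$ such that, for all small $\varepsilon$,

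$$N_1\succeq M^{-1},\qquad\|N_k\|\le Mk^2,\qquad\|E_k\|\le Mk^2\varepsilon\zeta^k\qquad(k\ge1)$$

outside a subset of $\mathcal I(s)$ of relative measure at most $\delta$.

Where these bounds hold, $\det B_k=1$ gives $|\det N_{k+1}-\det N_k|=O(M^2k^4\varepsilon\zeta^k)$. For small $\varepsilon$, it follows that $\det N_k\ge1/(2M^2)$ for all $k$. So $N_k$ is positive definite and $\|N_k^{-1}\|\le2M^3k^2$. Lemma 4 and Eq. 15 yield

$$\underline\rho\ge\phi(K(s))\frac{1-\sqrt\delta}{1+\sqrt\delta}.$$

Let $\varepsilon\to0$ and then $\delta\to0$. This proves both lower bounds. The equality in (a) follows because FR is itself a one-sided hybrid.

On a quadratic, the bound of Step 1 has no error term, and the factors of the parents do not depend on $\varepsilon$. ∎

**Corollary 1:** Consider quadratics on $\mathbb R^n$ whose Hessians $A^{(n)}$ have spectra in $[\mu_*,L_*]$, with initial states $(g^{(n)},v^{(n)})$. Suppose that all their moments $g^TA^jg$, $g^TA^jv$ and $v^TA^jv$ converge to those of a regular state. Let $m_H(n,\eta)$ be the number of iterations that H needs to reach $r_k\le\eta$. Then

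$$\limsup_{\eta\to0}\ \limsup_{n\to\infty}\frac{m_{hAO}(n,\eta)}{m_{FR}(n,\eta)}\le1.$$

If the limit state has $\theta_P\ne0$, the same holds for the performance ratio $m_{HuS}/\min\{m_{FR},m_{PRP}\}$.

**Proof:** Until termination, each $r_k$ is a continuous function of finitely many moments. On the limit quadratic, runs from a regular state do not terminate. So, for fixed $\eta$ and large $n$, the hybrid's count is at most its count on the limit problem with tolerance $\eta/2$. Likewise, each parent's count is at least its count there with tolerance $2\eta$. Apply the quadratic case of Theorem 1. ∎

The next result explains the truncation $\max\{0,\cdot\}$ in Eq. 2.

**Theorem 2:** Let $f$ be quadratic, and start all methods from a regular state $(g,v)$, with exact line search.

(a) Suppose that $g_1^Tg_0\le0$. Every run whose parameters all lie between $\beta_k^{FR}$ and $\beta_k^{PRP}$ satisfies $\underline\rho\ge\overline\rho_{FR}$. The inequality is strict if $K(g,v)>\kappa_*$ and $\beta_k\ne\beta_k^{FR}$ for some $k$.

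(b) Suppose that the WYL run satisfies $r_{k+1}\le r_k$ whenever $g_{k+1}^Tg_k<0$. Then either it coincides with the hAO run, or $\overline\rho_{hAO}\le\underline\rho_{WYL}$. Under this condition, hAO is thus no slower than any of its five parents.

**Proof:** (a) Lemma 2(i), with $0\le\tau\le1$, gives $Z_k\le0$ and $\theta_k\ge1$ for all $k$. Hence $r_k\|v_k\|$ is bounded. Since

$$\theta_1\cdots\theta_k\,D(g,v)=D(g_k,v_k)\le r_k\|v_k\|,$$

we obtain $\sum(\theta_k-1)<\infty$.

Fix $j$. We apply Lemma 4 from index $j$ onward, on $\mathcal I(g_j,v_j)$, with $p_k=r_{k+1}/r_k$ and $N_k=N(\cdot;s_k)$. For $B_k$ we take the matrix of Eq. 13 multiplied on the left by $\operatorname{diag}(1,\theta_{k+1})$.

On $[\mu_*,L_*]$, we have $E_k=0$, and Markov's inequality supplies the other hypotheses off a set of arbitrarily small measure.

On compact subsets of the rest of the open interval, $N_k$ is bounded and $\|E_k\|=(\theta_{k+1}-1)/2$. For any state, $\det F(z;g,\theta v)$ is convex in $\theta$ and negative at $\theta=0$. If it is positive at $\theta=1$, it therefore increases for $\theta\ge1$. Hence $\det N_k\ge\det N_j>0$, and $\|N_k^{-1}\|$ is bounded.

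Lemma 4 gives $\underline\rho\ge\phi(K_j)$ for every $j$, whereas $\overline\rho_{FR}=\phi(K_0)$. If $K_0>\kappa_*$ and $j$ is the first index with $\theta_j>1$, Lemma 1 gives $K_j>K_0$.

(b) The two runs agree up to the first state with $Z_k\le0$, if there is one. That state is regular: consecutive gradients are never parallel, so all earlier $\theta_j$ are positive. From there, hAO coincides with FR, by Lemma 2(i). By hypothesis and induction, WYL keeps $Z_k\le0$ and lies between FR and PRP. Apply (a), together with Theorem 1(a) for the last statement. ∎

## CONVERGENCE FROM ARBITRARY STARTING POINTS

The two ingredients of hAO control different ends of the effective interval. The bound $\beta_k\le\beta_k^{FR}$ controls the lower end, and the WYL numerator controls the upper end.

**Theorem 3:** There is a level $\ell>f^*$, depending only on $f$, with the following property. If hAO with exact line search starts anywhere with $d_0=-g_0$, and $f(x_T)\le\ell$ for some $T\ge1$, then

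$$\overline\rho_{hAO}\le\phi(40\,T\kappa_*).$$

Such a $T$ always exists. Any $\ell>f^*$ for which $f$ is quadratic on $\{f\le\ell\}$ is admissible. For such an $\ell$, consider any run of Eq. 1, with arbitrary $\beta_k$, that passes through a regular state in this level set. It satisfies $\underline\rho\ge\phi(\kappa_*)$. If $\kappa_*\ge4$, the ratio of the iteration count of hAO to that of this run has upper limit at most $7\sqrt T$ as the tolerance tends to zero.

**Proof:** We may assume that the hAO run is infinite. With $y=g_{k+1}-g_k$, we have

$$\theta_{k+1}\le1-\frac{g_{k+1}^Tg_k}{r_kr_{k+1}}\le\frac{\|y\|^2}{2r_kr_{k+1}},\qquad\|y\|^2\le Lt_k\le\frac L{\mu\|w_k\|^2}.$$

Since $r_k\|w_k\|\ge1$, it follows, from any initial state, that

$$r_{k+1}\|v_{k+1}\|\le L/(2\mu).\tag{17}$$

By Eq. 8, convergence is linear at a rate depending only on $f$. Put $\Gamma=1.01$. We can choose $\ell$ so that $\Gamma^{-1}A_*\preceq\nabla^2f\preceq\Gamma A_*$ on $\{f\le\ell\}$, and so that $f(x_T)\le\ell$ implies $\prod_{k\ge T}\chi_k\le\Gamma$. Both conditions hold if $f$ is quadratic there.

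For $j<T$, let $u$ be the projection of $x_j$ onto $\{f\le f(x_T)\}$. Then $f(u)=f(x_T)$, and $x_j-u$ is a positive multiple of $\nabla f(u)$. Monotonicity of the gradient gives

$$r_j^2\ge\|\nabla f(u)\|^2\ge2\Gamma^{-1}\mu_*(f(x_T)-f^*).$$

Since $\|v_{k+1}\|^2=\theta_{k+1}^2(\|v_k\|^2+r_k^{-2})$, we have $\|v_T\|^2\le\sum_{j<T}r_j^{-2}$. The Hessian bounds also give $g_T^TA_*^{-1}g_T\le2\Gamma^3(f(x_T)-f^*)$. Thus Lemma 2(iii) applies to $A_*$ with $\Lambda=\Gamma^4T$. By Lemma 1, all later lower ends are at least $\mu_*/(18\Gamma^6T)$.

For the upper ends, $Z_k^+\le r_kr_{k+1}/t_k=\tau_{k+1}/\alpha_k$, and $1/\alpha_k$ is bounded by Eq. 17. Lemma 3 gives $(Z_k^+)^2\le C\tau_{k+1}Z_k^+\to0$. By Lemma 2(ii), the upper ends have upper limit at most $2L_*$. Hence $K_\infty\le36\Gamma^6T\kappa_*\le40T\kappa_*$, and Lemma 3 proves the rate.

After a regular state $(g,v)$ in a quadratic level set, the $k$th further gradient has the form $P(A_*)g+\tilde P(A_*)v$. Here $P$ and $\tilde P$ are polynomials, $\deg P\le k$ and $P(0)=1$. Its squared norm is at least $M^{-1}\int P^2$, the integral being over the set where $\Sigma\succeq M^{-1}$. For large $M$, this set has nearly full measure in $[\mu_*,L_*]$. Markov's inequality and Eq. 12 give $\underline\rho\ge\phi(\kappa_*)$.

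Finally, $-\log\phi(K)=2\operatorname{artanh}K^{-1/2}$, and $x\le\operatorname{artanh}x\le1.1x$ on $[0,\frac12]$. The ratio is therefore at most $1.1\sqrt{40T}<7\sqrt T$. ∎

## EXAMPLES

**Example 1 (the gain over FR is unbounded):** On a quadratic, start from the regular states $(g,\sigma v)$ and let $\sigma\to\infty$. By Lemma 2(ii) and Theorem 1, the FR factor tends to one. By Eq. 8 and 17, the hAO factor stays bounded away from one.

**Example 2 (PRP violates Theorem 3 with $T=1$):** This example is in the spirit of Powell [14]. Let $\kappa$ be large and put

$$A=\operatorname{diag}(1,1,\kappa),\qquad w=(1,0,\kappa^{-1/2}),\qquad g_2=\eta(\kappa^{-1/2},1,-1).$$

Define

$$g_1=g_2+\tfrac12Aw,\quad v_1=w-\frac{g_1}{r_1^2},\quad g_0=\frac{v_1}{\|v_1\|^2},\quad x_1=A^{-1}g_1,\quad x_0=x_1+\frac{v_1}{v_1^TAv_1}.$$

For $\eta=0$, these are the data of a two-step linear CG run, and $g_0=Ax_0$. For small $\eta>0$, take

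$$f(x)=\tfrac12x^TAx+\psi(x-x_0)(g_0-Ax_0)^T(x-x_0),$$

where $\psi$ is a fixed smooth function of small support, equal to one near zero. Then $f$ satisfies the assumption and is quadratic on the level set of $x_1$.

Started at $x_0$ with $d_0=-g_0$, both PRP and hAO produce $g_0,g_1,g_2$. PRP then chooses $v_2=\theta_2w$, where

$$\eta\theta_2=\frac{\sqrt\kappa\,(\kappa-1)}{4\kappa+2}\ge\frac{\sqrt\kappa}5.$$

Afterwards it coincides with FR, because $Z_2=0$.

Let $J$ be the determinant formed by the first two coordinates of $g_k$ and $v_k$. Both substitutions in Eq. 3 preserve it, so $|J|=\eta\theta_2$. Each later step reduces $f$ by the fraction

$$\frac1{(w_k^TAw_k)(g_k^TA^{-1}g_k)}\le\frac1{J^2}.$$

Thus $\underline\rho_{PRP}^{\,2}\ge1-25/\kappa$, while $\overline\rho_{hAO}\le\phi(40\kappa)$. The hybrid is asymptotically faster by a factor of order at least $\sqrt\kappa$.

**Example 3 (convex combinations lose):** In Example 2, the state $(g_2,\theta_2w/2)$ has $Z<0$. On the quadratic $\frac12x^TAx$, FR from this state has $\underline\rho^{\,2}\ge1-100/\kappa$. So $K>\kappa$ for large $\kappa$, by Lemma 3.

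Take the direct sum of $A$ with multiplication by $z$ on two copies of $L^2[1,\kappa]$. Give $g$ a small constant component in the first copy, and give $v$ one in the second. The new state is regular, and it still has $Z<0$ and $K>\kappa$. By Theorem 2(a), every method $\beta_k=\nu\beta_k^{FR}+(1-\nu)\beta_k^{PRP}$ with $0\le\nu<1$ is strictly slower than FR from this state.

**Example 4 (regularity is needed):** On a quadratic in $\mathbb R^2$ with distinct eigenvalues, take a state with $Z_0<0$. PRP makes $d_1$ conjugate to $d_0$ and terminates in two steps. Every one-sided hybrid keeps $Z_k=Z_0\ne0$, so it never terminates.

## CONCLUSION

Under exact line search, from a common regular state and in the limit at the minimizer, every one-sided hybrid is at least as fast as FR and DY. The Hu-Storey hybrid is also at least as fast as PRP when $\theta_P\ne0$. The reason is that a smaller nonnegative parameter cannot enlarge the effective interval, while the departures of these hybrids from FR die out.

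Three questions remain. Inexact Wolfe steps, which would distinguish the three denominators of the five-term formula, are not treated. The sharp comparison with WYL is proved only on quadratics, under the condition of Theorem 2(b). Finally, the factor $\sqrt T$ in Theorem 3 is not shown to be necessary.

## SIGNIFICANCE STATEMENT

The expectation that a hybrid conjugate gradient method retains the speed of its parents has rested on experiments. This study proves it in a precise local setting. It also separates hybrids that take a truncated minimum, for which the expectation holds there, from fixed convex combinations, for which it fails.

## REFERENCES

1. Fletcher, R. and C.M. Reeves, 1964. Function minimization by conjugate gradients. Comput. J., 7: 149-154.
2. Polak, E. and G. Ribière, 1969. Note sur la convergence de méthodes de directions conjuguées. Rev. Française Informat. Recherche Opérationnelle, 16: 35-43.
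3. Polyak, B.T., 1969. The conjugate gradient method in extremal problems. USSR Comput. Math. Math. Phys., 9: 94-112.
4. Wei, Z., S. Yao and L. Liu, 2006. The convergence properties of some new conjugate gradient methods. Applied Math. Comput., 183: 1341-1350.
5. Yao, S., Z. Wei and H. Huang, 2007. A note about WYL's conjugate gradient method and its applications. Applied Math. Comput., 191: 381-388.
6. Adeleke, O.J. and I.A. Osinuga, 2018. A five-term hybrid conjugate gradient method with global convergence and descent properties for unconstrained optimization problems. Asian J. Sci. Res., 11: 185-194.
7. Dolan, E.D. and J.J. Moré, 2002. Benchmarking optimization software with performance profiles. Math. Program., 91: 201-213.
8. Touati-Ahmed, D. and C. Storey, 1990. Efficient hybrid conjugate gradient techniques. J. Optim. Theory Applic., 64: 379-397.
9. Hu, Y.F. and C. Storey, 1991. Global convergence result for conjugate gradient methods. J. Optim. Theory Applic., 71: 399-405.
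10. Dai, Y.H. and Y. Yuan, 2001. An efficient hybrid conjugate gradient method for unconstrained optimization. Ann. Oper. Res., 103: 33-47.
11. Andrei, N., 2008. A hybrid conjugate gradient algorithm for unconstrained optimization as a convex combination of Hestenes-Stiefel and Dai-Yuan. Stud. Inform. Control, 17: 55-70.
12. Jian, J., L. Han and X. Jiang, 2015. A hybrid conjugate gradient method with descent property for unconstrained optimization. Applied Math. Model., 39: 1281-1290.
13. Crowder, H. and P. Wolfe, 1972. Linear convergence of the conjugate gradient method. IBM J. Res. Dev., 16: 431-433.
14. Powell, M.J.D., 1976. Some convergence properties of the conjugate gradient method. Math. Program., 11: 42-49.
15. Powell, M.J.D., 1977. Restart procedures for the conjugate gradient method. Math. Program., 12: 241-254.
16. Das Gupta, S., R.M. Freund, X.A. Sun and A. Taylor, 2023. Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.
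17. Karimi, S. and S. Vavasis, 2021. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613.
18. Greenbaum, A., 1989. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. Linear Algebra Applic., 113: 7-63.
19. Moser, J., 1980. Geometry of Quadrics and Spectral Theory. In: The Chern Symposium 1979, Springer, New York, pp: 147-188.
20. Stahl, H. and V. Totik, 1992. General Orthogonal Polynomials. Cambridge University Press, Cambridge.
21. Borwein, P. and T. Erdélyi, 1995. Polynomials and Polynomial Inequalities. Springer, New York, Section 5.1.
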